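# Robust φ-Divergence Reinforcement Learning without Bellman Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free guarantees for robust reinforcement learning with general function approximation assume that the value class is closed under a robust Bellman operator. In non-robust learning, bilinear structure makes this unnecessary: a class containing $Q^*$ is enough. We ask whether this survives robustness in the two bilinear models considered by Panaganti, Wierman and Mazumdar (2024). The answers differ.

First, low-rank MDPs can be learned online when only the optimal robust value function and its dual variable are realizable. No completeness, offline data, resets or features are needed. For total variation with a fail state, $\widetilde O(d^2|\mathcal A|H^5\log|\mathcal F|/\varepsilon^2)$ episodes suffice for every penalty. For KL, $\chi^2$ and a general class of curved divergences, the cost is polynomial in the horizon when the penalty is fixed relative to the value range.

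Second, low occupancy complexity has a sharp threshold. With values in $[0,1]$ and a $\chi^2$ penalty $\lambda$, the sample complexity is polynomial if $\lambda>1/2$ and exponential if $\lambda<1/2$. For total variation it is exponential for every nontrivial penalty. These lower bounds hold even when offline data cover the optimal policy.

**Keywords:** robust reinforcement learning, realizability, bilinear classes, low-rank MDPs

## 1 Introduction

Robust reinforcement learning (RL) trains on a nominal model and seeks a policy that performs well when the transitions are perturbed (Iyengar, 2005; Nilim and El Ghaoui, 2005). In the regularized formulation, an adversary changes the transitions and pays $\lambda$ times a $\varphi$-divergence (Yang et al., 2023; Zhang et al., 2024).

Panaganti et al. (2024) give model-free algorithms for this problem with general function approximation. Their hybrid algorithm, HyTQ, combines offline data with online episodes. It treats the total variation (TV) penalty in two bilinear models, *low-rank MDPs* and *low occupancy complexity*. They leave open the case of general $\varphi$, and how much of the theory of bilinear classes extends to robust RL.

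Their analysis requires Bellman completeness, and a dual function for every candidate value function. Completeness constrains the backups of all the incorrect candidates, and enlarging the class can destroy it. A main achievement of the non-robust theory is that both models are learnable from $Q^*\in\mathcal F$ alone (Jiang et al., 2017; Du et al., 2021). *Is realizability also enough for robust RL?*

Our **first contribution** is a positive answer for low-rank MDPs (Theorem 1). The algorithm, Robust Switching Elimination (RoSE), compares two candidates by following the greedy policy of one and switching to that of the other in mid-episode. The usual exploration scheme, a greedy roll-in followed by one exploratory action, cannot replace the switch. It fails on MDPs of rank seven, whatever the sample size (Theorem 3(ii)).

Our **second contribution** is a threshold for low occupancy complexity. For curved divergences, realizability suffices if the adversary never removes a transition entirely (Theorem 2). For TV and $\chi^2$, once it can do so, every algorithm needs exponentially many episodes (Theorem 3(i)). In particular, no algorithm can dispense with the completeness assumption in the setting of HyTQ.

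| Objective | Realizable functions | Low-rank MDP | Low occupancy complexity |
|---|---|---|---|
| Non-robust (known) | $Q^*$ | polynomial | polynomial |
| KL penalty | $Q^*$ | polynomial | polynomial |
| $\chi^2$ penalty, $\lambda>1/2$ | $Q^*$ and its dual | polynomial | polynomial |
| $\chi^2$ penalty, $\lambda<1/2$ | $Q^*$ and its dual | polynomial | $2^{\Omega(H)}$ |
| TV penalty, $\lambda<1$ | $Q^*$ | polynomial, uniformly in $\lambda$ | $2^{\Omega(H)}$ |

*Table 1: Online sample complexity without completeness, for values in $[0,1]$ and fixed $\lambda$. The last four rows are proved here. TV with $\lambda\ge1$ is the non-robust problem.*

**Related Work.** Besides Panaganti et al. (2024), the closest works are Panaganti et al. (2022) and Ghosh et al. (2025), which assume completeness and a dual class. Blanchet et al. (2023) assume that the nominal model itself is realizable. Lu et al. (2024) and He et al. (2025) study online tabular problems. Xu et al. (2023) study the equivalent tabular problem with recursive optimized certainty equivalents. For zero-sum games, Jin et al. (2022) assume that best-response values are realizable for all candidate policies. We know of no earlier online, model-free guarantee for robust low-rank MDPs that assumes realizability only of the optimal solution.

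We use several existing ideas. The elimination loop and its rank bound follow Jiang et al. (2017) and Du et al. (2021). Tests built from pairs of value functions are due to Xie and Jiang (2021), who assume exploratory offline data. Henaff (2019) explores through disagreement between pairs of models. Our lower bound hides latent types in a large state space, as do Foster et al. (2022).

**Notation.** We write $x_+=\max\{x,0\}$. The expectation $\mathbb E_\pi$ is always under the nominal model. The notation $\widetilde O$ hides powers of the logarithm of the displayed bound.

## 2 Robust φ-Regularized Reinforcement Learning in Low-Rank Models

**Finite-Horizon Robust Markov Decision Process:** The state space $\mathcal S$ is countable, the action set $\mathcal A$ is finite, and episodes start at a fixed state $s_1$. The nominal kernels $P^o_1,\dots,P^o_H$ are unknown. The rewards $r_h(s,a)\in[0,1/H]$ are known. Our rewards, values and penalty are therefore those of Panaganti et al. (2024) divided by $H$.

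For a Markov policy $\pi$, the robust values are given by $V^\pi_{H+1}=0$ and
$$Q^\pi_h(s,a)=r_h(s,a)+\sigma_{h,s,a}(V^\pi_{h+1}),\qquad V_h^\pi(s)=\mathbb E_{a\sim\pi_h(s)}Q_h^\pi(s,a).$$
Maximizing over $a$ defines $Q^*$ and $V^*$. A policy is $\varepsilon$-optimal if $V_1^\pi(s_1)\ge V_1^*(s_1)-\varepsilon$.

**Robust Backups:** We treat three choices of $\sigma$. Expectations below are over $s'\sim P^o_{h,s,a}$.

- **(R)** The regularized backup is $\sigma(V)=\inf\{\mathbb E[\omega V+\lambda\varphi(\omega)]:\omega\ge0,\ \mathbb E\omega=1\}$. Here $\varphi:[0,\infty)\to[0,\infty]$ is closed and convex, $\varphi(1)=0$, and $\varphi(w)/w\to\infty$. Examples are $\chi^2$ with $\varphi=(w-1)^2$, KL with $\varphi=w\log w-w+1$, and CVaR.
- **(TV)** The TV penalty with a fail state gives $\sigma(V)=\mathbb E\min\{V,\lambda\}$. This is the backup of HyTQ, whose dual objective $\eta-\mathbb E(\eta-V)_+$ on $[0,\lambda]$ is always maximized at $\eta=\lambda$.
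- **(Ball)** The TV ball of radius $\rho\in(0,1)$ with a fail state gives $\sigma(V)=\max_\eta\{\mathbb E\min\{V,\eta\}-\rho\eta\}$ (Panaganti et al., 2022).

Each backup has a dual integrand $\psi(v,\eta)$ and *slopes* $(\omega,\zeta)$ at $(v,\eta)$:

| | $u(z)$ | $\psi(v,\eta)$ | $\omega$ | $\zeta$ |
|---|---|---|---|---|
| (R) | $\min_{w\ge0}\{wz+\lambda\varphi(w)\}$ | $\eta+u(v-\eta)$ | in $\partial u(v-\eta)$ | $1-\omega$ |
| (TV) | not used | $\min\{v,\lambda\}$ | $\mathbf 1\{v<\lambda\}$ | $0$ |
| (Ball) | $\min\{z,0\}$ | $(1-\rho)\eta+u(v-\eta)$ | in $\partial u(v-\eta)$ | $1-\rho-\omega$ |

Here $\partial u$ is the superdifferential. By concavity, slopes $(\omega',\zeta')$ at $(v',\eta')$ satisfy
$$\psi(v,\eta)\le\psi(v',\eta')+\omega'(v-v')+\zeta'(\eta-\eta').\tag{1}$$
For $v,\eta\in[0,1]$ we have $0\le\omega\le W$, where $W=\max\partial u(-1)\ge1$ for (R) and $W=1$ otherwise.

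A *certificate* for $V$ is a number $\eta\in[0,1]$, with slopes at $(V(s'),\eta)$ for each $s'$, such that $\mathbb E\zeta=0$. Certificates exist, and each satisfies $\sigma(V)=\mathbb E\psi(V,\eta)$ (Lemma 1).

**Hypotheses:** A hypothesis $\theta$ consists of functions $f_h,g_h:\mathcal S\times\mathcal A\to[0,1]$ and slopes $(\omega_h,\zeta_h)(s,a,s')$ at $(V^\theta_{h+1}(s'),g_h(s,a))$. Here $V_h^\theta=\max_af_h(\cdot,a)$ and $V^\theta_{H+1}=0$. The greedy policy $\pi_\theta$ breaks ties toward the first action. Define
$$\operatorname{gap}^\theta_h(s,a)=V^\theta_h(s)-f_h(s,a),\qquad e_h^\theta=r_h+\psi\big(V^\theta_{h+1}(s'),g_h\big)-f_h,\qquad R_h^\theta=(e_h^\theta,\zeta_h^\theta).$$
The residual $R_h^\theta$ can be computed from one transition, and $\|R_h^\theta\|_\infty\le2W$. The learner is given a finite class $\Theta$ of hypotheses.

If $u$ is differentiable, then $f$ and $g$ determine the slopes, so we can take $\Theta=\mathcal F\times\mathcal G$. For (TV) we take $g=0$. For KL we take $g=f-r$ and discard any $f$ that violates $f\ge r$. In these last two cases $\Theta=\mathcal F$.

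### 2.1 Problem Conceptualization

The non-robust analysis writes the error of a candidate as a sum of average Bellman errors under its greedy policy. In robust RL, these averages are weighted by the worst-case kernel for that policy. The kernel is unknown, and $\Theta$ need not describe it. Completeness avoids the difficulty by making squared Bellman errors estimable. Without it, we must work with averages whose weights we can compute.

We first quantify how much the adversary can amplify errors. Call (R) *curved* with constant $\kappa>0$ if
$$\min\{\lambda\varphi(\omega),\ z-u(z)\}\ge\kappa(\omega-1)^2\qquad\text{for all }z\in[-1,1],\ \omega\in\partial u(z).$$
For $\chi^2$ we have $\omega=(1-z/(2\lambda))_+$ and $\kappa=\lambda$. More generally, some $\kappa$ exists whenever $\varphi$ is $C^2$ near $1$ with $\varphi''(1)>0$. Indeed, both terms are asymptotic to $\lambda\varphi''(1)(\omega-1)^2/2$ as $z\to0$, neither decreases as $z$ moves away from $0$, and $\omega$ is bounded.

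Fix any applicable pair $(q,\Gamma)$ from this list:

- **(a)** For every backup, $(q,\Gamma)=(1,W^H)$. This is $(1,1)$ for (TV) and (Ball).
- **(b)** For KL, $(q,\Gamma)=(1,e^{1/\lambda})$.
- **(c)** For curved backups, $(q,\Gamma)=(\max\{2,1+2/\kappa\},\,2)$.

**Proposition 1.** *Let $\operatorname{gap}^*_h=V_h^*-Q_h^*$. Every deterministic policy satisfies*
$$V_1^*(s_1)-V_1^\pi(s_1)\le\Gamma\sum_{h=1}^H\big(\mathbb E_\pi[\operatorname{gap}_h^*(s_h,a_h)^q]\big)^{1/q}.$$

It is therefore enough to find a policy that, on its own trajectories, is nearly greedy for every surviving hypothesis. The next result makes any disagreement testable. A *weight for $\theta$* at step $h$ is a function $c:\mathcal S\times\mathcal A\to\mathbb R^2$ with $\|c(s,a)\|_1\le1$ that vanishes unless $a=\pi_{\theta,h}(s)$.

**Proposition 2.** *Let $L=5q\Gamma^q$. For any hypotheses $\theta,\theta'$, there are weights $c_h,c_h'$ for $\theta$, computable from the pair alone, with the following property. If $\pi$ agrees with $\pi_\theta$ from step $h_0$ on, then*
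$$\mathbb E_\pi\big[(f_{h_0}-f'_{h_0})_+^q(s_{h_0},a_{h_0})\big]\le L\sum_{h\ge h_0}\mathbb E_\pi\big[c_h\cdot R_h^\theta+c_h'\cdot R_h^{\theta'}\big].$$

The test follows the hypothesis that promises more. If $\theta'$ promises more at states reached by $\pi_\theta$, we must reach those states with $\pi_\theta$ and continue with $\pi_{\theta'}$.

Write $\pi_\theta\circ_h\pi_{\theta'}$ for the policy that follows $\pi_\theta$ before step $h$ and $\pi_{\theta'}$ from then on. Let $\Pi_0$ be the set of greedy policies, and let $\Pi_1\supseteq\Pi_0$ be the set of these one-switch policies.

### 2.2 Robust Switching Elimination

Let $\mathcal C_h^{\theta,\theta'}=\{c_h,c_h'\}$, and let $\mathcal C_h$ be the union of these sets over ordered pairs.

We allow two ways to sample a transition at step $h$ after rolling in with $\pi$. The action is either chosen by $\pi$, with $A_0=1$, or chosen uniformly, with $A_0=|\mathcal A|$. Fix one of them, call the resulting law $\nu_h^\pi$, and set
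$$M_h(\pi,c,\vartheta)=A_0\,\mathbb E_{\nu_h^\pi}[c\cdot R_h^\vartheta].$$
If $c$ is a weight for $\theta$ and $\pi$ agrees with $\pi_\theta$ at step $h$, this equals $\mathbb E_\pi[c\cdot R_h^\vartheta]$ under either sampling rule.

**Algorithm 1: RoSE.** The inputs are $\Theta$ and parameters $\varepsilon_0,\xi,n,T$. Initially every hypothesis survives. Repeat the following for at most $HT$ rounds.

1. Choose a survivor $\theta$ maximizing $V_1^\theta(s_1)$.
2. Run $\pi_\theta$ for $n$ episodes. Estimate $G_h(\theta')=\mathbb E_{\pi_\theta}[(\operatorname{gap}_h^{\theta'})^q]$ for all $h$ and all survivors $\theta'$. If no estimate exceeds $\varepsilon_0/2$, return $\pi_\theta$. Otherwise choose a pair $(\theta',h_0)$ whose estimate does.
3. Run $\pi_\theta\circ_{h_0}\pi_{\theta'}$ for $n$ episodes.
4. Select the test $(\pi,h,c,\vartheta)$ with the largest absolute empirical mean of $c\cdot R_h^\vartheta$. The candidate tests have $\vartheta\in\{\theta,\theta'\}$, and either
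   - $\pi=\pi_\theta$ and $c\in\mathcal C_h^{\theta,\theta'}$, or
   - $\pi=\pi_\theta\circ_{h_0}\pi_{\theta'}$, $h\ge h_0$ and $c\in\mathcal C_h^{\theta',\theta}$.
5. Draw $n$ fresh transitions from $\nu_h^\pi$. Remove every hypothesis $\vartheta$ whose estimate satisfies $|\widehat M_h(\pi,c,\vartheta)|>\xi$ for some $c\in\mathcal C_h$.

### 2.3 Performance Guarantee: Sample Complexity

**Assumption 1 (Realizability).** Some $\theta^*\in\Theta$ has $f=Q^*$, and its dual variable and slopes form a certificate for $V_{h+1}^*$ at every $(h,s,a)$.

This gives $\mathbb E[R_h^{\theta^*}\mid s,a]=0$. For (TV) and KL, the assumption is just $Q^*\in\mathcal F$. For $\chi^2$, it also asks that $\mathcal G$ contain the optimal dual function of $Q^*$. When $u$ has kinks, a certificate needs one further number per state-action pair to resolve ties.

**Assumption 2 (Rank $d$ on $\Pi$).** For each $h$, the array $M_h(\pi,c,\vartheta)$ on $\Pi\times\mathcal C_h\times\Theta$ has rank at most $d$. We may arrange it either with rows $\pi$ and columns $(c,\vartheta)$, or with rows $(\pi,c)$ and columns $\vartheta$.

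In a *low-rank MDP*, $P_h^o(s'\mid s,a)=\langle x_h(s,a),y_h(s')\rangle$ for unknown maps into $\mathbb R^d$. The laws of $s_h$ span at most $d$ dimensions. Assumption 2 therefore holds on all policies, with $A_0=|\mathcal A|$.

It also holds on all policies if the hypotheses depend on states only through a common abstraction with $Z$ classes. Then $R^\vartheta_h-R^{\theta^*}_h$ lies in a space of dimension $2Z^2|\mathcal A|$, and the second arrangement applies.

**Theorem 1.** *Let Assumption 1 hold, and let Assumption 2 hold on $\Pi_1$. Fix $\varepsilon,\delta\in(0,1)$. With the parameters of Appendix C, RoSE returns an $\varepsilon$-optimal policy with probability at least $1-\delta$, using*
$$\widetilde O\Big(A_0\,d^2\,W^2H^3\,\Big(\frac{2\Gamma^2H}{\varepsilon}\Big)^{2q}\log\frac{2|\Theta|}{\delta}\Big)$$
*episodes. In a low-rank MDP with (TV) or (Ball), this is $\widetilde O(d^2|\mathcal A|H^5\varepsilon^{-2}\log(2|\Theta|/\delta))$ for every $\lambda$ or $\rho$.*

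**Remark 1.** For KL, the bound is the TV bound times $e^{6/\lambda}$. For $\chi^2$, it holds with $\Gamma=2$, $W=1+1/(2\lambda)$ and $q=\max\{2,1+2/\lambda\}$. For every backup, choice (a) gives the rate $\varepsilon^{-2}$ at a fixed horizon.

## 3 Robust φ-Regularized Reinforcement Learning under Low Occupancy Complexity

**Low Occupancy Complexity:** A model has occupancy complexity at most $d$ if, at each step, the state-action occupancies $d_h^\pi$ of the policies in $\Pi_0$ span at most $d$ dimensions (Du et al., 2021, Definition 4.7). This gives Assumption 2 on $\Pi_0$, with $A_0=1$. It places no restriction on switching policies.

### 3.1 Problem Conceptualization

Without a switch, we must rely on optimism. Suppose $\theta'$ promises more than $\theta$ at states that $\pi_\theta$ visits. If the adversary gives these states positive weight, the surplus propagates back to $s_1$ and contradicts the choice of $\theta$. If the adversary removes the transitions into them, the surplus has no effect at $s_1$.

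The relevant quantity is $w_0=\min\partial u(1)$, a lower bound on all slopes $\omega$. It equals $e^{-1/\lambda}$ for KL and $(1-1/(2\lambda))_+$ for $\chi^2$.

**Proposition 3.** *Let (R) be curved with $w_0>0$, use choice (c), and fix $\varepsilon_0\in(0,1]$. We can add two computable weights for $\theta$ to each $\mathcal C_h^{\theta,\theta'}$, and choose $\tau_0\in[(\varepsilon_0/(2H))^{C},\varepsilon_0/4]$ with $C=C(\varphi,\lambda)$, so that the following holds. Suppose $V_1^\theta(s_1)\ge V_1^{\theta'}(s_1)$ and*
$$|\mathbb E_{\pi_\theta}[c\cdot R_h^\vartheta]|\le2\tau_0\qquad\text{for all }h,\ c\in\mathcal C_h^{\theta,\theta'},\ \vartheta\in\{\theta,\theta'\}.$$
*Then $\mathbb E_{\pi_\theta}[\operatorname{gap}_h^{\theta'}]\le\varepsilon_0/4$ for all $h$.*

### 3.2 Performance Guarantee: A Sharp Threshold

**Theorem 2.** *Let (R) be curved with $w_0>0$. Let Assumption 1 hold, and let Assumption 2 hold on $\Pi_0$. Run RoSE with the enlarged weight sets, omitting Step 3 and its tests. With probability at least $1-\delta$, it returns an $\varepsilon$-optimal policy after*
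$$\widetilde O\big(A_0d^2(2H/\varepsilon)^{C'}\log(2|\Theta|/\delta)\big)$$
*episodes, where $C'$ depends only on $\varphi$ and $\lambda$. This covers KL with any fixed $\lambda$, and $\chi^2$ with $\lambda>1/2$.*

For the lower bound, say that an algorithm uses *greedy roll-ins* if each of its episodes follows a policy in $\Pi_0$ up to a chosen step, takes one arbitrary action, observes the next state and stops. This describes the online data used by OLIVE (Jiang et al., 2017), BiLin-UCB (Du et al., 2021), GOLF (Jin et al., 2021) and HyTQ.

Say that an algorithm *fails* on a family if, on some member, its output Markov policy is not $c_0$-optimal with probability greater than $1/3$.

**Theorem 3.** *Consider (TV) with $\lambda<1$, or $\chi^2$ with $\lambda<1/2$. There is $c_0=c_0(\lambda)>0$ such that the following hold for all large $H$. Each family below has two actions and a common class $\Theta$ that satisfies Assumption 1, with $\log|\Theta|\le H$.*

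*(i) For every $m$, there is a family with occupancy complexity at most $2$, and offline distributions satisfying $d_h^\pi\le2\mu_h$ for all $\pi\in\Pi_0$. Every algorithm with $m$ offline transitions per step and at most $2^{c_0H}$ online episodes fails on this family.*

*(ii) For every $n$, there is a family of low-rank MDPs of rank at most $7$ on which every algorithm using $n$ greedy roll-ins fails.*

By Theorem 1, RoSE learns every family in (ii) in polynomially many episodes, with a bound independent of $n$.

## 4 Theoretical Discussions and Final Remarks

**Comparison with HyTQ:** In low-rank MDPs, Theorem 1 removes the offline data, the completeness assumption and the need for dual functions of incorrect candidates. It also covers general $\varphi$.

Under low occupancy complexity, completeness cannot be removed. With the constant dual function $\lambda$, the TV instances of Theorem 3(i) satisfy the transfer, dual realizability, bilinear and fail-state conditions of Panaganti et al. (2024, Assumptions 4 and 6–8). They have $C(\pi^*)\le2$, $d=2$ and $Q^*\in\mathcal F$.

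**Source of the Hardness:** Known online lower bounds use states that are rare under the nominal model but likely under the adversary (Lu et al., 2024; He et al., 2025). Our TV instances work differently. The adversary only sends mass to the fail state, and the dual variable is known. Two policies generate indistinguishable data but have different robust values, because uncertainty is resolved at different times.

**Dependence on the Penalty:** A fixed $\lambda$ here corresponds to a penalty proportional to $H$ when per-step rewards lie in $[0,1]$. If our $\lambda$ is of order $1/H$, the KL and $\chi^2$ bounds become exponential in $H$. For KL, exponential dependence on $1/\lambda$ already occurs in tabular lower bounds (Fei et al., 2020). The TV bounds are uniform in the penalty.

**Limitations:** RoSE searches over $\Theta$. Unlike HyTQ, it is not a reduction to regression and empirical risk minimization. We do not claim that the polynomial exponents are optimal. Theorems 2 and 3 leave open the boundary value $\lambda=1/2$ for $\chi^2$.

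## 5 Conclusion

Realizability suffices for robust RL when the rank condition covers policies that switch once between hypotheses, as it does in every low-rank MDP. When the condition covers only greedy policies, the answer for TV, KL and $\chi^2$ depends on whether the adversary can remove a transition. Whether offline data can make the switching method oracle-efficient remains open.

# Supplementary Materials

## A Useful Technical Results

Both lemmas in this section are standard. The first is the duality of Ben-Tal and Teboulle (2007) in the form we need.

**Lemma 1.** *Every $V:\mathcal S\to[0,1]$ has a certificate. Every certificate satisfies $\sigma(V)=\mathbb E\psi(V,\eta)=\max_{\eta'}\mathbb E\psi(V,\eta')$.*

*Proof.* Case (TV) is immediate. Otherwise let $m=1$ for (R) and $m=1-\rho$ for (Ball), so that $m\in\partial u(0)$. The concave function $\eta\mapsto m\eta+\mathbb Eu(V-\eta)$ has nonnegative left derivative at $0$ and nonpositive right derivative at $1$. It therefore has a global maximizer $\eta\in[0,1]$, at which
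$$\mathbb Eu'_+(V-\eta)\le m\le\mathbb Eu'_-(V-\eta).$$
A suitable convex combination $\omega$ of the one-sided derivatives has mean $m$, which gives a certificate.

By (1), every certificate maximizes $\mathbb E\psi(V,\cdot)$. This settles (Ball). For (R), every feasible density $w$ satisfies
$$\mathbb E[wV+\lambda\varphi(w)]=\eta+\mathbb E[w(V-\eta)+\lambda\varphi(w)]\ge\mathbb E\psi(V,\eta).$$
Equality holds at $w=\omega$, because $\partial u(z)$ is the set of minimizers in the definition of $u(z)$. ∎

**Lemma 2.** *Let $B\in[-1,1]^{T\times T}$ have rank at most $d$. Suppose $|B_{jj}|>\tau$ for all $j$, and $|B_{ij}|\le\tau/\sqrt{2T}$ for $i<j$. Then $2^T<(1+2dT/\tau^2)^d$.*

*Proof.* Choose a basis of rows with maximal volume (Awerbuch and Kleinberg, 2008). By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. Hence $B_{ij}=\langle x_i,y_j\rangle$ with $x_i,y_j\in[-1,1]^d$.

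Let $b=\tau^2/(2d)$ and $\Sigma_j=bI+\sum_{i<j}x_ix_i^\top$. Then $y_j^\top\Sigma_jy_j\le\tau^2$, so Cauchy–Schwarz gives $x_j^\top\Sigma_j^{-1}x_j>1$. The determinant thus more than doubles at each step. Bounding the determinant by the trace gives $2^Tb^d<\det\Sigma_{T+1}\le(b+T)^d$. ∎

## B Useful Foundational Results

The next inequalities are related to moment bounds for exponential martingales (Kazamaki, 1994). They hold pointwise, so they apply to incorrect hypotheses as well as to true value functions.

**Lemma 3.** *Let (R) be curved, and let $(\omega,\zeta)$ be slopes at $(v,\eta)\in[0,1]^2$. With $\alpha=\min\{1,\kappa/2\}$ and $p=1+\alpha$,*
$$\omega^p(1+v)\le1+\psi(v,\eta)-p(1+\eta)\zeta.\tag{2}$$
*If $w_0>0$ and $\alpha_0=\min\{1,\kappa w_0/2\}$, then also*
$$\omega^{-\alpha_0}(2-v)\le2-\psi(v,\eta)+\alpha_0(2-\eta)\zeta.\tag{3}$$

*Proof.* Put $z=v-\eta$. Since $1\in\partial u(0)$, we have $(\omega-1)z\le0$. Since $u(z)=\omega z+\lambda\varphi(\omega)$,
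$$\omega(1+v)+\lambda\varphi(\omega)=1+\psi-(1+\eta)\zeta.$$
Concavity of $w^\alpha$ gives $\omega^p\le\omega+\alpha(\omega-1)+\alpha(\omega-1)^2$. Multiplying by $1+v$ and using $(\omega-1)z\le0$ yields
$$\omega^p(1+v)\le\omega(1+v)-\alpha(1+\eta)\zeta+2\alpha(\omega-1)^2.$$
The last term is at most $\lambda\varphi(\omega)$, which proves (2).

Similarly, $\omega^{-\alpha_0}\le1+\alpha_0(1/\omega-1)=1+\alpha_0\zeta+\alpha_0(\omega-1)^2/\omega$. Therefore
$$\omega^{-\alpha_0}(2-v)\le2-v+\alpha_0(2-\eta)\zeta+2\alpha_0(\omega-1)^2/w_0.$$
The last term is at most $z-u(z)=v-\psi$, which proves (3). ∎

In choice (c), $q=1+1/\alpha$ is the exponent conjugate to $p$.

**Proof of Proposition 1.** We start with the usual change of measure, as in Xu et al. (2023). Let $\omega_h$ come from a certificate for $V^\pi_{h+1}$. By (1) and Lemma 1,
$$(V_h^*-V_h^\pi)(s_h)\le\operatorname{gap}_h^*(s_h,a_h)+\mathbb E\big[\omega_h\,(V_{h+1}^*-V_{h+1}^\pi)(s_{h+1})\mid s_h\big].$$
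With $Z_h=\prod_{j<h}\omega_j$, the suboptimality is thus at most $\sum_h\mathbb E_\pi[Z_h\operatorname{gap}_h^*]$.

In case (a), $Z_h\le W^H$.

In case (b), the certificate has $\eta=\sigma(V_{h+1}^\pi)\le V_h^\pi(s_h)$. Hence $\omega_h\le\exp\{(V_h^\pi(s_h)-V^\pi_{h+1}(s_{h+1}))/\lambda\}$, and $Z_h\le e^{1/\lambda}$.

In case (c), taking expectations in (2) shows that $Z_h^p(1+V_h^\pi(s_h))$ is a supermartingale. Thus $\mathbb E_\pi Z_h^p\le2$, and Hölder's inequality completes the proof. ∎

**Proof of Proposition 2.** Fix a transition $(s,a,s')$ at step $h$. Unprimed functions belong to $\theta$ and primed functions to $\theta'$. Write $v=V^\theta_{h+1}(s')$ and $v'=V^{\theta'}_{h+1}(s')$. The definition of the residuals and (1) give
$$f-f'\le\omega'(v-v')+N,\qquad N=e'-e+(g-g')\zeta'.\tag{4}$$

In each case we construct a potential $\Psi_h(x,y)\ge(x-y)_+^q$ on $[0,1]^2$. It is nonincreasing in $y$, vanishes at $(0,0)$, and satisfies
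$$\Psi_h(f,f')\le\Psi_{h+1}(v,v')+\tilde c\cdot R^\theta_h+\tilde c'\cdot R^{\theta'}_h.\tag{5}$$
The coefficients $\tilde c,\tilde c'$ depend only on $(s,a)$ and have $\ell_1$ norm at most $L$.

*Case (a).* Take $\Psi_h=W^{h-1}(x-y)_+$, and multiply (4) by $W^{h-1}\mathbf 1\{f>f'\}$. Since $\omega'\le W$, this gives (5), with coefficient norms at most $2\Gamma$.

*Case (b).* Take $\Psi_h=e^{(1-y)/\lambda}(x-y)_+$, and multiply (4) by $e^{(1-f')/\lambda}\mathbf 1\{f>f'\}$. Since $\omega'=e^{(g'-v')/\lambda}$ and $g'\le f'$, this gives (5), again with norms at most $2\Gamma$.

*Case (c).* Let $\bar\Psi(x,y)=(x-y)_+^q(1+y)^{1-q}$ and $\Psi_h=2^{q-1}\bar\Psi$. Put $t=(f-f')_+/(1+f')\in[0,1]$. Young's inequality gives
$$\bar\Psi(v,v')\ge q\,t^{q-1}\omega'(v-v')-(q-1)\,t^q(\omega')^p(1+v').$$
By (2) and $r_h\ge0$,
$$(\omega')^p(1+v')\le1+f'+N',\qquad N'=e'-p(1+g')\zeta'.$$
Also, $qt^{q-1}(f-f')-(q-1)t^q(1+f')=\bar\Psi(f,f')$. Combining these three relations with (4) gives
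$$\bar\Psi(f,f')\le\bar\Psi(v,v')+qt^{q-1}N+(q-1)t^qN'.$$
Since $(q-1)p=q$, the coefficients of each residual have norm at most $5q$. Multiplying by $2^{q-1}$ proves (5).

Now define $c_h$ and $c'_h$ by multiplying $\tilde c$ and $\tilde c'$ by $\mathbf 1\{a=\pi_{\theta,h}(s)\}/L$. At $a'=\pi_{\theta,h+1}(s')$ we have $f_{h+1}(s',a')=v$ and $f'_{h+1}(s',a')\le v'$. Therefore
$$\Psi_{h+1}(v,v')\le\Psi_{h+1}\big(f_{h+1}(s',a'),f'_{h+1}(s',a')\big).$$
Sum (5) along a trajectory from step $h_0$, use $v=v'=0$ after step $H$, and take expectations. ∎

## C Low-Rank Results

### Proof of Theorem 1

Set
$$\varepsilon_0=\Big(\frac{\varepsilon}{\Gamma H}\Big)^q,\qquad\tau=\frac{\varepsilon_0}{2^{q+4}HL}.$$
Let $T$ be the least positive integer with $2^T\ge(1+8W^2dT/\tau^2)^d$, so that $T=O(d\log(2dW/\tau))$. For a large absolute constant $C_1$, set
$$\xi=\frac{\tau}{\sqrt{8T}},\qquad n=\Big\lceil\frac{C_1W^2A_0}{\xi^2}\log\frac{2HT|\Theta|}{\delta}\Big\rceil.$$
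Then $\xi\le\tau/2$ and $\xi\le\varepsilon_0/4$.

*Step 1: the estimates are accurate.* Each weight is supported on one action per state. Hence $A_0\,c\cdot R_h^\vartheta$ is bounded by $2WA_0$ and has second moment at most $4W^2A_0$, and $|M_h|\le2W$. The variables averaged in Steps 2 and 4 of the algorithm are bounded by $2W$.

A round involves $O(H|\Theta|^3)$ possible estimates. Apply Bernstein's inequality to each batch, conditionally on the past, and take a union bound. With probability at least $1-\delta$, all estimates are within $\xi$ of their means. We work on this event.

The hypothesis $\theta^*$ is never removed. If the algorithm stops, then $G_h(\theta^*)\le\varepsilon_0$ for all $h$, and Proposition 1 shows that the output is $\varepsilon$-optimal.

*Step 2: a round that does not stop selects a large test.* In such a round, $G_{h_0}(\theta')>\varepsilon_0/4$. At step $h_0$, let $a$ and $a'$ be the greedy actions of $\theta$ and $\theta'$ at $s$. Since $f(s,a')\le f(s,a)$,
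$$\operatorname{gap}^{\theta'}(s,a)^q\le2^{q-1}\big[(f-f')_+^q(s,a)+(f'-f)_+^q(s,a')\big].$$
Apply Proposition 2 to the first term with the pair $(\theta,\theta')$ and the policy $\pi_\theta$. Apply it to the second with $(\theta',\theta)$ and $\pi_\theta\circ_{h_0}\pi_{\theta'}$.

It follows that the means of at most $4H$ candidate tests sum to more than $\varepsilon_0/(2^{q+1}L)=8H\tau$. One of them exceeds $2\tau$. The selected test therefore has $|M_h|>2\tau-2\xi\ge\tau$.

*Step 3: there are few rounds.* Suppose a step $h$ is selected in $T$ rounds, with tests $(\pi_j,c_j,\vartheta_j)$ for $j=1,\dots,T$. The hypothesis $\vartheta_j$ survived all earlier rounds, so
$$|M_h(\pi_i,c,\vartheta_j)|\le2\xi=\tau/\sqrt{2T}\qquad\text{for all }i<j\text{ and }c\in\mathcal C_h.$$
Depending on the arrangement in Assumption 2, define $B_{ij}$ as $M_h(\pi_i,c_j,\vartheta_j)/(2W)$ or as $M_h(\pi_i,c_i,\vartheta_j)/(2W)$. Lemma 2, with threshold $\tau/(2W)$, then contradicts the choice of $T$.

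The algorithm therefore stops within $HT$ rounds, using at most $3nHT$ episodes. Substituting $1/\tau=80qH(2\Gamma^2H/\varepsilon)^q$ gives the stated bound. ∎

## D Low Occupancy Complexity Results

### D.1 Proofs of Proposition 3 and Theorem 2

**Proof of Proposition 3.** With $\alpha_0$ from Lemma 3, set
$$\beta=\frac{\alpha_0}{1+\alpha_0}\le\frac12,\qquad b=\Big(\frac{\varepsilon_0}{100}\Big)^{1/\beta},\qquad\varsigma=\frac{b\,\varepsilon_0}{600HW},\qquad\tau_0=\frac{\varsigma^q}{4HL}.$$
This $\tau_0$ lies in the stated range, and $2\tau_0\le\varsigma$.

Along a trajectory of $\pi_\theta$, write
$$\Delta_h=(f_h-f_h')(s_h,a_h),\qquad D_h=(V_h^{\theta'}-V_h^\theta)(s_h),\qquad\gamma_h=\operatorname{gap}_h^{\theta'}(s_h,a_h)=D_h+\Delta_h\ge0.$$
Proposition 2 gives $\mathbb E(\Delta_h)_+\le(4HL\tau_0)^{1/q}=\varsigma$. It remains to bound $\mathbb E(D_h)_+$. Define
$$X_h=(D_h)_++b,\qquad m_h=2-V_h^{\theta'}(s_h),\qquad\Phi_h=\min\{X_h^\beta m_h^{1-\beta},\ \alpha_0^\beta\}.$$
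Since $D_1\le0$, we have $\Phi_1\le2b^\beta$. Since $\alpha_0^\beta\ge\alpha_0^{\alpha_0}>1/2$ and $D_h\le1$, we have $(D_h)_+\le2\Phi_h$.

Fix $h<H$. Inequality (4) reads $\omega'D_{h+1}\le D_h-\gamma_h+N$. Also, $(D_{h+1})_+\le D_{h+1}+(\Delta_{h+1})_+$. Hence
$$\omega'X_{h+1}\le X_h-\gamma_h+N-b\zeta'+W(\Delta_{h+1})_+.\tag{6}$$
Inequality (3) gives
$$(\omega')^{-\alpha_0}m_{h+1}\le m_h+\gamma_h+r_h-e'+\alpha_0(2-g')\zeta'.\tag{7}$$

If $\Phi_h=\alpha_0^\beta$, then $\Phi_{h+1}\le\Phi_h$, and we set the new weights to zero at $s_h$. Otherwise $t=X_h/m_h$ lies in $[b/2,\alpha_0)$. Since $\alpha_0(1-\beta)=\beta$, the weighted AM–GM inequality gives
$$\Phi_{h+1}\le\beta t^{\beta-1}\omega'X_{h+1}+(1-\beta)t^\beta(\omega')^{-\alpha_0}m_{h+1}.$$
Substitute (6) and (7), and collect terms:

- The terms in $X_h$ and $m_h$ sum to $\Phi_h$.
- The coefficient of $\gamma_h$ is $t^{\beta-1}((1-\beta)t-\beta)\le0$.
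- The reward term is at most $\Phi_h/H$.
- The coefficient of $(\Delta_{h+1})_+$ is at most $W/b$, because $\beta t^{\beta-1}\le1/b$.
- The remaining terms are linear in $R_h^\theta$ and $R_h^{\theta'}$. Their coefficients depend only on $(s_h,a_h)$ and have norm at most $6/b$.

The two new weights are these last coefficients, multiplied by $b/6$ and restricted to the greedy action of $\theta$. Taking expectations gives
$$\mathbb E\Phi_{h+1}\le(1+1/H)\,\mathbb E\Phi_h+\frac{24\tau_0+W\varsigma}{b}\le(1+1/H)\,\mathbb E\Phi_h+\frac{13W\varsigma}{b}.$$
Since $(1+1/H)^H<2.72$, we conclude that
$$\mathbb E\gamma_h\le2\,\mathbb E\Phi_h+\varsigma\le11b^\beta+\frac{72HW\varsigma}{b}=0.23\,\varepsilon_0.\qquad∎$$

**Proof of Theorem 2.** Use the parameters of Appendix C with $\tau=\tau_0$. Steps 1 and 3 of that proof are unchanged, and all roll-in policies now belong to $\Pi_0$.

In a round that does not stop, $\mathbb E_{\pi_\theta}[\operatorname{gap}_{h_0}^{\theta'}]\ge G_{h_0}(\theta')>\varepsilon_0/4$. The choice of $\theta$ ensures $V_1^\theta(s_1)\ge V_1^{\theta'}(s_1)$. By Proposition 3, some candidate test has absolute mean greater than $2\tau_0$, which replaces Step 2. Finally, $1/\tau_0$ is polynomial in $H/\varepsilon$. ∎

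### D.2 Proof of Theorem 3

**Construction.** We use constants $0\le v_-<v_+$, $\varrho\ge0$ and $p_0,p_1\in(0,1]$, with $v_++\varrho<1$. They are fixed below and depend only on $\lambda$. Put
$$\ell=\lceil\varrho H\rceil+1,\qquad k=H-2-\ell-\lceil v_+H\rceil=\Omega(H).$$
States record their step. There are three absorbing sinks, which pay totals $0$, $v_-$ and $v_+$ in equal installments over the last $\lceil v_+H\rceil$ steps. The zero sink is the fail state.

A model is specified by a good action $i\in\{0,1\}$, a code $j\in\{0,1\}^k$, and the labelings described next. The integer $J$ and the number $\iota>0$ are common to the family. Each action at $s_1$ leads to its own branch, which has four parts.

1. **Entry.** The process reaches the entry state of the branch with probability $p_0$ for the good action and $p_0-\iota$ for the bad action. Otherwise it moves to the zero sink.
2. **Corridor.** There are $\ell$ layers of $2J$ states, each paying $\varrho/\ell$. In each layer, a labeling gives $J$ states type $0$ and $J$ states type $1$. The entry state leads to a uniform state of the first layer. Each later corridor state is uniform among those of the same type.
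3. **Exit.** The last layer leads either to a maze or to the $v_+$ sink. In the good branch, the maze has probability $p_1/2$ for both types. In the bad branch, it has probability $p_1$ for type $1$ and probability $0$ for type $0$.
4. **Maze.** The agent takes $k$ actions. It then enters the $v_+$ sink if the branch is bad and the actions equal $j$. Otherwise it enters the $v_-$ sink.

For (i), each maze is a binary tree whose state records the actions taken. For (ii), it is a lock whose state records only whether the actions so far agree with $j$. All other rewards are zero, and actions matter only at $s_1$ and in the mazes.

**Values.** Let $U^*$ be the value of the good action. Let $U(v)$ be the value of the bad action when $\iota=0$ and its maze entrance has value $v$. We choose the constants so that
$$U(v_+)=U^*,\qquad U(v_-)=U^*-\gamma\quad\text{for some }\gamma=\gamma(\lambda)>0.\tag{8}$$

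*TV.* Take $p_0=p_1=1$, $\varrho=\min\{\lambda,1-\lambda\}/2$, $v_+=\lambda$ and $v_-=\lambda-2\varrho$. The value of an entry state is the average over types of
$$\min\{\lambda,\ \varrho+\mathbb E[\text{exit value}\mid\text{type}]\}.$$
Thus $U^*=U(v_+)=\lambda$ and $U(v_-)=\lambda-\varrho/2$.

*Chi-square.* Suppose a value equals $v-y$ with probability $x$ and $v$ otherwise, where $y\ge0$. Minimizing over the density $w$ of the higher outcome gives
$$\sigma=v-y+(1-x)\min_{w\in[0,1]}\Big\{wy+\frac{\lambda(1-w)^2}{x}\Big\}=\begin{cases}v-F(x,y),&xy\le2\lambda,\\ v-y+\lambda(1-x)/x,&xy\ge2\lambda,\end{cases}\tag{9}$$
where $F(x,y)=xy+x(1-x)y^2/(4\lambda)$.

Choose $v_0\in(2\lambda,1)$ and $0<y<\min\{\lambda,1-v_0\}$. Set
$$\varrho=0,\qquad p_0=1-\frac{2\lambda}{v_0},\qquad p_1=\frac12,\qquad v_+=v_0+F(\tfrac14,y),\qquad v_-=v_+-y.$$
Then $0<v_-<v_+<1$. By (9), an entry state of value $v$ gives its action the value
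$$\frac{p_0}{2v_0}\big(v_0^2-(v_0-v)_+^2\big).$$
The good entry state has value $v_0$. If the bad maze is worth $v_+$, the bad entry state has value $v_+\ge v_0$. If that maze is worth $v_-$, the entry state has value $v_+-F(\frac12,F(\frac12,y))$. This is less than $v_0$, because
$$F\big(\tfrac12,F(\tfrac12,y)\big)\ge F(\tfrac14,y)+\frac{y^3}{256\lambda^2}.$$
This proves (8).

In both cases, taking $\iota>0$ cannot raise the value of the bad action under any policy, and it strictly lowers its optimal value. The good action is therefore uniquely optimal at $s_1$.

**The assumptions hold.** In the good branch, the two types have the same exit law. In the bad branch, both exits have optimal value $v_+$. Thus the law of $V_{h+1}^*(s')$ given $(s,a)$ never depends on the labelings, and neither do $Q^*$ or its certificates. One hypothesis for each pair $(i,j)$ suffices for Assumption 1, so $|\Theta|\le2^{k+1}$.

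The greedy policy of $(i,j)$ enters branch $i$ and plays action $0$ thereafter, because its action values there are tied. In every model, $\Pi_0$ therefore has at most two occupancies at each step. Let $\mu_h$ be their average.

With locks, every transition law at a given step is a mixture of at most seven fixed laws: three sinks and two laws per branch. Those models have rank at most $7$.

**Indistinguishability.** Draw $i$, $j$ and the balanced labelings independently and uniformly. In (i), replace each offline transition by a full episode of a random one of the two greedy behaviors, which only helps the learner. Let $n$ be the number of online episodes and $n'$ the total number of episodes.

Generate $n'$ corridor passages for each branch in advance. Given their types and exits, a state repeats with probability at most $H(n')^2/J$. If no state repeats, then by symmetry of the labelings the states in each layer form a uniform tuple of distinct states, whatever the types and exits are. In either branch, the exits are independent and lead to the maze with probability $p_1/2$. The observed passages of each branch are thus within $H(n')^2/J$, in total variation, of the same law.

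Consider a reference experiment that uses this law in both branches, has $\iota=0$, and ends both mazes at the $v_-$ sink. Its transcript is independent of $i$. Choose $J$ large and $\iota$ small, depending on $H$ and $n'$. The real and reference transcripts can then be coupled to agree, except with probability $o(1)$, until some episode plays the whole code $j$. Here $o(1)$ refers to $H\to\infty$.

Let $Y$ be the probability that the output policy plays $j$ from the entrance of the bad maze.

- In (i), the reference transcript is also independent of $j$. It tries at most $n+1$ codes, since the offline episodes use only the zero code. If $n\le2^k/20$, it finds $j$ with probability at most $1/20+o(1)$. Moreover, $\mathbb EY=2^{-k}$.
- In (ii), with probability $1-o(1)$ the code has a $1$ among its first $\lfloor k/2\rfloor$ bits. A greedy roll-in followed by one action reveals nothing past the first $1$ and cannot complete the lock. The remaining bits stay uniform given the transcript, so $\mathbb EY=o(1)$.

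In the reference experiment, with probability at least $1/2$, the output gives the bad action probability at least $1/2$. Also, $Y\le\gamma/2$ except with probability $o(1)$. Both events therefore hold in the real experiment with probability at least $1/2-1/20-o(1)>1/3$.

On these events, the bad maze has value at most $v_-+\gamma/2$ under the output policy. Backups are monotone and $1$-Lipschitz in the supremum norm. By (8), the bad action then has value at most $U^*-\gamma/2$, so the output is at least $\gamma/4$ suboptimal.

Choose $c_0<\gamma/4$ small enough that $2^{c_0H}\le2^k/20$ for large $H$. The failure probability exceeds $1/3$ on average over the family, and hence on some member. ∎
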